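# ON THE EXCESS REWARD OF UNDISCOUNTED MARKOVIAN DECISION PROCESSES WITH UNBOUNDED BIAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We study a finite-state semi-Markovian decision process with compact action sets, continuous data, and holding times of bounded mean residual life. We suppose that maximal-gain policies exist but that their bias vectors are not bounded above, so that the functional equations have no solution. A non-stationary strategy can then earn an unbounded expected excess over the maximal gain. For the largest component of this excess, we determine which concave sublinear growth rates a single strategy can sustain, including the best constant. The answer is an integral test on the span of approximate solutions of the functional equations. A second test gives the exact fraction of the known-horizon optimum $D(t)$, taken over gain-conserving actions, that can be secured without knowing the horizon. This fraction vanishes unless $D(t)\ge t^{1-O(1/\log\log t)}$, and the threshold is sharp. For a fixed initial state, the first test holds up to a constant factor, and for semialgebraic data it becomes an $L^p$ condition.*

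Keywords: Markovian decision processes; compact action spaces; bias; unknown horizon.

## 1. INTRODUCTION

In an undiscounted semi-Markovian decision process with states $1,\dots,N$, the gain and the relative values are normally obtained from the equations

$$g_i=\max_{k\in K(i)}\sum_j P^k_{ij}g_j, \tag{1.1}$$

$$v_i=\max_{k\in L(g,i)}\Big[q_i^k-\sum_j H^k_{ij}g_j+\sum_j P^k_{ij}v_j\Big], \tag{1.2}$$

where $L(g,i)$ is the set of maximizers in (1.1). Action $k$ in state $i$ earns $q^k_i$ and leads to state $j$ with probability $P^k_{ij}$, after a random holding time $\tau$. The expectation of $\tau$ on the event that the next state is $j$ is $H^k_{ij}$, and $T^k_i\equiv\sum_jH^k_{ij}$. As in Schweitzer [11], we assume:

$$K(i)\text{ is a non-empty compact metric space, and } q^k_i,\ P^k_{ij},\ H^k_{ij}\text{ are continuous in }k, \tag{1.3a}$$

$$T^k_i\ge T_{\min}>0. \tag{1.3b}$$

Because we measure rewards up to a clock time, we also require a constant $M$ such that, for all states and actions and all $s\ge0$ with $\Pr(\tau\ge s)>0$,

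$$E[\tau-s\mid\tau\ge s]\le M. \tag{1.3c}$$

This holds in discrete time, and for uniformly bounded or exponential holding times.

A *policy* is stationary and non-randomized. Let $g^*$ be the componentwise supremum of the gains of all policies, $S_{MG}$ the set of policies attaining it, and $w(f)$ the bias vector of $f$. Theorem 1 of [11] says that, under (1.3a, b), the equations are solvable exactly when $S_{MG}$ is non-empty and its bias vectors are bounded above. We study the case where only the second condition fails:

$$S_{MG}\neq\varnothing,\qquad\{w(f);\ f\in S_{MG}\}\text{ is not bounded above.} \tag{1.4}$$

Each maximal-gain policy then earns a bounded amount beyond $tg^*$ by time $t$, but no bound serves for all of them. How much can be collected by a controller who may change policies, but is not told the horizon?

Let $t_n$, $s_n$, $k_n$ be the time, state and action of decision $n$, with $t_0=0$. A *strategy* $\sigma$ is any rule for choosing actions, possibly randomized and dependent on the whole history, including the initial state. Its *excess* is

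$$X(\sigma,t)_i\equiv E^\sigma_i\sum_{n:\,t_n<t}q^{k_n}_{s_n}-tg^*_i,\qquad \bar X(\sigma,t)\equiv\max_iX(\sigma,t)_i .$$

EXAMPLE 1 ([11], example 2, adapted there from [13]): Time is discrete, and state 2 is absorbing with reward 0. In state 1, action $k\in[0,1]$ earns $k$ and leads to state 2 with probability $k^2$. Here $g^*=0$, and action $k>0$ has bias $1/k$. If the horizon $t$ is known, $k=t^{-1/2}$ earns an excess of order $\sqrt t$. A single sequence of actions $k_n<1$ with $\sum k_n^2<\infty$ earns an excess of order $\sum_{n<t}k_n$. Thus $\sqrt t/(\log t)^\gamma$ can be sustained for $\gamma>1/2$. By theorem 4 below, it cannot for $\gamma=1/2$.

The general answer depends on one function. Raise the gain in (1.2) by $\varepsilon>0$ and ask only for an inequality:

$$x_i\ge\max_{k\in L(g^*,i)}\Big[q^k_i-\sum_jH^k_{ij}(g^*_j+\varepsilon)+\sum_jP^k_{ij}x_j\Big],\qquad 1\le i\le N. \tag{1.5}$$

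Define

$$W(\varepsilon)\equiv\min\{\max_ix_i-\min_ix_i\ ;\ x\text{ satisfies (1.5)}\}.$$

Given $S_{MG}\ne\varnothing$, condition (1.4) says that $W(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. In example 1, $W(\varepsilon)=1/(4\varepsilon)$ for $\varepsilon\le1/2$.

Assume (1.3) and (1.4), and let $a$ be non-increasing, tend to zero and have infinite integral. Theorem 1 shows that the critical constant $c$ for keeping $\bar X(\sigma,t)$ eventually above $c\int_0^ta$ is the critical constant for the convergence of

$$\int^\infty \frac{a(t)\,dt}{W(ca(t))}.$$

No smoothness and no assumption on the chain structure is needed. Theorems 2 and 3 compare a single strategy with the optimum for a known horizon. Theorem 4 treats a fixed initial state, where we determine the critical constant only up to a factor depending on the model.

We close with the relation to earlier work. Wang and Atia [14] extend the theorem of [11] to robust decision processes in discrete time. They also show that solvability is equivalent to boundedness of the iterates of the operator in (1.2). Like [11], this separates the bounded case from the unbounded one, without describing growth in the latter. Leizarowitz [9] studies overtaking optimality by means of a solution of the optimality equation, which is unavailable here. Cannarsa et al. [6] characterize the gain by inequalities related to (1.5).

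Bewley and Kohlberg [3] expand the finite-horizon value of a finite stochastic game up to $O(\log t)$. Bolte, Gaubert and Vigeral [5] give power bounds on its deviation from $tg^*$ for semialgebraic and related operators. In those estimates the strategy may depend on the horizon. The horizon-free strategies of Mertens and Neyman [10] allow an error $\varepsilon t$, which is larger than any excess considered here. To our knowledge, the growth available to one strategy has not been determined before, even for polynomial data.

Two ideas in the proofs are borrowed. Lemma 3 uses the device behind Hopf's maximal ergodic lemma [8]. Lemma 5 uses induction over lower-dimensional slices, as in the chasing of nested convex bodies [1, 2].

## 2. NOTATION AND PRELIMINARIES

In this section we assume (1.3) and $S_{MG}\ne\varnothing$. Fix $f^0\in S_{MG}$, and write

$$g\equiv g^*,\qquad L(i)\equiv L(g,i),\qquad P^k_ix\equiv\sum_jP^k_{ij}x_j,\qquad r^k_i\equiv q^k_i-\sum_jH^k_{ij}g_j .$$

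Actions in $L(i)$ are called *conserving*. The scalar product is $\langle x;y\rangle$, and $\operatorname{sp}x\equiv\max_i x_i-\min_i x_i$. For a policy $f$ we use the usual notation $r(f)$, $T(f)$, $P(f)$, and $P(f)^*$ is the Cesàro limit of the powers of $P(f)$. Every $f\in S_{MG}$ satisfies ([11], section 2)

$$P(f)g=g,\qquad w(f)=r(f)+P(f)w(f),\qquad P(f)^*w(f)=0. \tag{2.1}$$

With finite action sets, (1.1), (1.2) have a solution whose first member is the maximal gain [7, 12]. Apply this to any finite submodel containing $f^0$. Its maximal gain is $g$, so it has a solution $\{g,v\}$. It follows that $g$ satisfies (1.1) in the full model, and that every $f\in S_{MG}$ uses conserving actions. Taking $x=v+\lambda g$ with $\lambda$ large also gives:

$$\text{for any finitely many pairs }(i,k),\text{ some }x\text{ satisfies }r^k_i+P^k_ix\le x_i\text{ for all of them.} \tag{2.2}$$

In particular, the equilibrium mean of $r(f)$ on a subchain of a policy $f$ is never positive.

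LEMMA 1:

(a) *For each $\varepsilon>0$, some $x$ satisfies $r^k_i-\varepsilon T^k_i+P^k_ix\le x_i$ for all $i$ and all $k\in K(i)$.*

(b) *System (1.5) has a least non-negative solution $x(\varepsilon)$. It satisfies*

$$x(\varepsilon)_i=\max\Big\{0,\ \max_{k\in L(i)}\big[r^k_i-\varepsilon T^k_i+P^k_ix(\varepsilon)\big]\Big\},\qquad\max_ix(\varepsilon)_i=W(\varepsilon). \tag{2.3}$$

(c) *$W$ is non-increasing. It is bounded if and only if (1.1), (1.2) are solvable.*

*Proof:* (a) Let $\Gamma$ be the convex hull of the points $(r^k_i,\ P^k_i-e_i)$ in $\mathbb R\times\mathbb R^N$, where $e_i$ is a unit vector. It is compact. An equilibrium distribution of any policy provides a point $(y,0)\in\Gamma$, and every such point has $y\le0$ by (2.2).

Hence a linear form $\alpha y+\langle z;x\rangle$ is strictly smaller on $\Gamma$ than on the half-line $\{(y,0);\ y\ge\varepsilon T_{\min}\}$. The point just mentioned forces $\alpha>0$. Scaling to $\alpha=1$ proves (a).

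(b) Iterate the right side of the first equation in (2.3), starting from 0. The iterates increase and lie below every non-negative solution of (1.5). Such solutions exist by (a), since constants may be added to $x$. The limit is therefore the least one. For any solution $x$ we get $0\le x(\varepsilon)\le x-\min_ix_i$, which gives the second equation.

(c) Monotonicity is clear, and a solution $v$ of (1.2) gives $W\le\operatorname{sp}v$. If $W$ is bounded, then $x(\varepsilon)$ increases, as $\varepsilon\downarrow0$, to some $x\ge0$ satisfying (1.5) with $\varepsilon=0$. For $f\in S_{MG}$, (2.1) yields $x-w(f)\ge P(f)(x-w(f))$. Hence $x-w(f)\ge P(f)^*x\ge0$, and theorem 1 of [11] gives solvability. □

**Normalization.** Replace $q^k_i$ by $q^k_i+P^k_iw(f^0)-w(f^0)_i$. This leaves all gains and the sets $L(i)$ unchanged. It changes $X$ and $W$ by at most $\operatorname{sp}w(f^0)$, which affects none of our theorems. We may therefore assume

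$$r(f^0)=0,$$

and we put $R\equiv\max_{i,k}|r^k_i|$.

Let $\nu(t)\equiv\min\{n;\ t_n\ge t\}$. Applying (1.3c) to the transition that straddles $t$ gives

$$T_{\min}E[\nu(t)\wedge n]\le E\,t_{\nu(t)\wedge n}\le t+M.$$

Thus $E\nu(t)<\infty$ and $t\le E\,t_{\nu(t)}\le t+M$. Define

$$Y(\sigma,t)_i\equiv E^\sigma_i\sum_{n<\nu(t)}r^{k_n}_{s_n},\qquad\bar Y(\sigma,t)\equiv\max_iY(\sigma,t)_i .$$

The expected number of decisions in $[s,t)$ is at most $(t-s+M)/T_{\min}$. Therefore

$$|Y(\sigma,t)_i-Y(\sigma,s)_i|\le C_0\equiv R(1+M)/T_{\min}\qquad\text{if }|t-s|\le1. \tag{2.4}$$

Call $\sigma$ *conserving from $i$* if, started at $i$, it almost surely uses only conserving actions. Call it *conserving* if this holds for every $i$. Suppose $\sigma$ is conserving from $i$, and let $\mu(t)$ be the law of $s_{\nu(t)}$. Summing (1.5) over the decisions $\nu(s)\le n<\nu(t)$ gives

$$Y(\sigma,t)_i-Y(\sigma,s)_i\le\varepsilon(t+M)+\langle\mu(s)-\mu(t);\,x(\varepsilon)\rangle,\qquad0\le s\le t. \tag{2.5}$$

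LEMMA 2: *If $\sigma$ is conserving from $i$, then $|X(\sigma,t)_i-Y(\sigma,t)_i|\le M\max_j|g_j|$. Otherwise $X(\sigma,t)_i\to-\infty$.*

*Proof:* Put $d_n\equiv g_{s_n}-P^{k_n}_{s_n}g\ge0$. Summing the conditional increments of $(t-t_n)g_{s_n}$ up to $\nu(t)$ gives

$$X(\sigma,t)_i=Y(\sigma,t)_i+E\big[(t_{\nu(t)}-t)g_{s_{\nu(t)}}\big]-E\sum_n(t-t_n)^+d_n .$$

This proves the first assertion. If $Ed_n>0$ for some $n$, the last expectation is at least a positive multiple of $t$ for large $t$. On the other hand, lemma 1(a) and the argument for (2.5) give $Y(\sigma,t)_i\le\varepsilon t+O(1)$ for every $\varepsilon>0$. □

At initial states from which $\sigma$ is not conserving, it is thus eventually better to use $f^0$. In proving the theorems we may consider only conserving strategies, and replace $X$ by $Y$.

Under (1.4), $W(\varepsilon)>0$ for small $\varepsilon$. Convergence of a series or integral with $W$ in the denominator always refers to its tail. We put $\sup\varnothing=0$.

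## 3. MAIN RESULT

THEOREM 1: *Assume (1.3) and (1.4). Let $a:[0,\infty)\to(0,\infty)$ be non-increasing, with $a(t)\to0$ and $A(t)\equiv\int_0^ta(s)\,ds\to\infty$. Then*

$$\sup_\sigma\ \liminf_{t\to\infty}\frac{\bar X(\sigma,t)}{A(t)}=\sup\Big\{c>0\ ;\ \int^\infty\frac{a(t)}{W(ca(t))}\,dt<\infty\Big\}. \tag{3.1}$$

Lemmas 3 and 4 construct the strategies. Lemmas 5 and 6 show that no strategy does better.

Given a policy $f$, a set $U$ of states and a *base* $b\in U$, an *excursion* starts at $b$ and follows $f$ until the process returns to $b$ or leaves $U$. In the latter case it *fails*. We need excursions that rarely fail, and that are profitable in expectation whenever the horizon interrupts them.

LEMMA 3: *Let $W(\varepsilon)>0$. There are a conserving policy $f$, a set $U$, a base $b\in U$ and a number $\zeta\in(0,R]$ with the following properties.*

(a) *The excursion has finite expected length, and fails with probability at most $N\zeta/W(\varepsilon)$.*

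(b) *For every stopping index $\omega\ge1$ not exceeding the length of the excursion,*

$$E_b\sum_{n<\omega}r(f)_{s_n}\ge\varepsilon\,E_b\,t_\omega+\zeta .$$

*Proof:* Put $x=x(\varepsilon)$ and $U=\{i;\ x_i>0\}$, and let $f$ attain the inner maxima in (2.3). Let $c$ and $P_U$ be the restrictions to $U$ of $r(f)-\varepsilon T(f)$ and $P(f)$. Then $x=c+P_Ux$ on $U$.

No subchain of $f$ lies in $U$, since $c$ would have mean zero on it, and $r(f)$ a positive mean. Hence $G\equiv\sum_{n\ge0}P_U^n$ is finite, and $x=Gc$ on $U$.

The iteration $y\mapsto\min(0,\,c+P_Uy)$, started from 0, decreases and stays above $-G|c|$. Let $y\le0$ be its limit, and put

$$z\equiv c+P_Uy-y=(c+P_Uy)^+ .$$

Then $0\le z\le R$, and $y_i=0$ wherever $z_i>0$. Also $Gz=x-y\ge x$. Consider a row $i$ with $x_i=W(\varepsilon)$. Since $G_{ij}\le G_{jj}$, some $b\in U$ has

$$G_{bb}z_b\ge W(\varepsilon)/N .$$

Take $\zeta=z_b$. The failure probability is $1/G_{bb}$, which proves (a).

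Extend $y$ by zero outside $U$. On $U$ we have $c=z+y-P(f)y$, so

$$E_b\sum_{n<\omega}c_{s_n}=E_b\sum_{n<\omega}z_{s_n}+y_b-E_b\,y_{s_\omega}\ge\zeta .$$

Since $E_b\sum_{n<\omega}T(f)_{s_n}=E_b\,t_\omega$, this is (b). □

LEMMA 4: *Let $\varepsilon_1\ge\varepsilon_2\ge\cdots>0$ be a finite or infinite sequence with $W(\varepsilon_1)>0$, and let $b_j$ be the base given by lemma 3 for $\varepsilon_j$. Let $B_j>0$, and suppose*

$$\delta\equiv N\sum_j\frac{B_j+R}{W(\varepsilon_j)}<\infty .$$

*Then some non-randomized conserving strategy $\sigma$ satisfies, for all $t$ and $j$,*

$$Y(\sigma,t)\ge0,\qquad Y(\sigma,t)_{b_j}\ge(1-\delta)\min(\varepsilon_jt,\,B_j).$$

*Proof:* Call the excursion for $\varepsilon_j$ *type $j$*, let $\zeta_j$ be its constant, and put $m_j=\lceil B_j/\zeta_j\rceil$. From initial state $b$, run through the indices $j$ with $b_j=b$ in increasing order, making $m_j$ excursions of type $j$ for each. After the first failure, or when the list is exhausted, use $f^0$ forever. Since $m_j\zeta_j\le B_j+R$, lemma 3(a) bounds the probability of any failure by $\delta$.

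Fix $t$, and truncate the process at decision $\nu(t)$. Apply lemma 3(b), conditionally on the past, to each excursion begun before time $t$. The results may be summed because $E\nu(t)<\infty$. As $r(f^0)=0$, we obtain

$$Y(\sigma,t)_b\ge E_b\sum\big(\varepsilon_{\rm type}\times\text{duration}+\zeta_{\rm type}\big),$$

where the sum runs over those excursions, with durations truncated at $t_{\nu(t)}$. All terms are non-negative.

Let $b=b_j$, and suppose no failure ever occurs. If all $m_j$ excursions of type $j$ begin before $t$, the sum is at least $B_j$. If not, every decision before $t$ belongs to an excursion of type at most $j$, and the sum is at least $\varepsilon_jt$. □

For the converse we must add up the last term of (2.5) over successive time intervals. These terms do not telescope, because $\varepsilon$ changes from one interval to the next. The following geometric fact replaces telescoping.

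LEMMA 5: *Let $\mu_0,\dots,\mu_J$ be probability vectors in $\mathbb R^N$, and put $\Delta_j=\mu_{j-1}-\mu_j$. Let $u_1,\dots,u_J\in[0,1]^N$ satisfy*

$$\langle\Delta_l;u_j\rangle\ge0\qquad\text{whenever }l\le j. \tag{3.2}$$

*Then $\sum_j\langle\Delta_j;u_j\rangle\le2\cdot36^NN!$.*

*Proof:* The *range* of a coordinate over a family of vectors is its largest value minus its smallest. Suppose that over $u_1,\dots,u_J$ at most $d$ coordinates have positive range, and that all ranges are at most $\ell$. We show by induction on $d$ that

$$\sum_j\langle\Delta_j;u_j\rangle\le c_d\big(\ell+\langle\mu_0-\mu_J;u_J\rangle\big),\qquad c_d\equiv36^dd!. \tag{3.3}$$

The case $d=N$ gives the lemma. For $d=0$ the sum telescopes.

Let $d\ge1$. We divide $1,\dots,J$ into consecutive blocks. Suppose a block begins at $p$, and let $\ell_p$ be the largest range over $u_p,\dots,u_J$. If $\ell_p=0$, the block consists of all remaining indices, and it contributes $\langle\mu_{p-1}-\mu_J;u_J\rangle$.

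Otherwise choose a coordinate with range $\ell_p$, and let $m$ be the midpoint of its extreme values. The block consists of those $j\ge p$ for which this coordinate still takes, among $u_j,\dots,u_J$, both a value $\ge m+\ell_p/4$ and a value $\le m-\ell_p/4$. It is an interval $[p,e]$ with $p\le e<J$.

For $j$ in the block, the chosen coordinate of $u_j$ is within $\ell_p/2$ of $m$. Mix $u_j$ with one of $u_j,\dots,u_J$ whose chosen coordinate is at least $\ell_p/4$ from $m$ on the other side. This gives a convex combination $u'_j$ whose chosen coordinate equals $m$, and in which $u_j$ has weight at least $1/3$. By (3.2),

$$\langle\Delta_l;u'_j\rangle\ge0\quad(l\le j),\qquad\langle\Delta_j;u_j\rangle\le3\langle\Delta_j;u'_j\rangle .$$

Over $u'_p,\dots,u'_e$, at most $d-1$ coordinates have positive range, and all ranges are at most $\ell_p$. Moreover $\|u'_e-u_J\|_\infty\le\ell_p$. The induction hypothesis therefore gives

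$$\sum_{j=p}^e\langle\Delta_j;u_j\rangle\le3c_{d-1}\big(3\ell_p+\langle\mu_{p-1}-\mu_e;u_J\rangle\big).$$

Over $u_{e+1},\dots,u_J$ the chosen coordinate has range at most $3\ell_p/4$, and no range has increased. Hence the numbers $\ell_p$ sum to at most $4d\ell$. The terms $\langle\mu_{p-1}-\mu_e;u_J\rangle$ are non-negative by (3.2), and over all blocks they sum to $\langle\mu_0-\mu_J;u_J\rangle$. Adding the blocks proves (3.3). □

LEMMA 6: *Let $\sigma$ be conserving and $0<\theta<1$. Let $\varepsilon_j>0$ be non-increasing with limit 0, and let $B_{j+1}\ge2B_j>0$. Suppose that for every large $j$ there is a time $h_j$ with*

$$\bar Y(\sigma,h_j)\ge B_j,\qquad\varepsilon_jh_j\le\theta B_j .$$

*Then $\sum_jB_j/W(\varepsilon_j)<\infty$.*

*Proof:* We may discard finitely many indices, and split the rest into finitely many subsequences. So we may assume $B_{j-1}\le\gamma B_j$, where $\gamma\equiv(1-\theta)/2$.

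Let $n_j$ be the least integer $n\ge0$ with $\bar Y(\sigma,n)\ge B_j-C_0$. These integers are non-decreasing in $j$. By (2.4),

$$n_j\le h_j,\qquad B_j-C_0\le\bar Y(\sigma,n_j)\le B_j .$$

Splitting once more, we may assume that one initial state $i$ attains $\bar Y(\sigma,n_j)$ for all $j$. Let $\mu_j=\mu(n_j)$ for this initial state. For $l\le j$ we have $\varepsilon_j\le\varepsilon_l$, so (2.5) gives

$$\langle\mu_{l-1}-\mu_l;\,x(\varepsilon_j)\rangle\ \ge\ B_l-C_0-B_{l-1}-\varepsilon_l(h_l+M)\ \ge\ \gamma B_l-C_0-\varepsilon_lM .$$

After finitely many indices are discarded, the right side is at least $\gamma B_l/2$. Lemma 5 then applies to $u_j=x(\varepsilon_j)/W(\varepsilon_j)$, and bounds every partial sum of $\sum_j\gamma B_j/(2W(\varepsilon_j))$ by $2\cdot36^NN!$. □

*Proof of theorem 1:* Define $h_j$ by $A(h_j)=2^j$. Fix $c>0$ and put $\varepsilon_j=ca(h_j)$. Since $a$ and $W$ are non-increasing, for large $j$,

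$$\frac{2^j}{W(\varepsilon_{j+1})}\le\int_{h_j}^{h_{j+1}}\frac{a(t)\,dt}{W(ca(t))}\le\frac{2^j}{W(\varepsilon_j)} .$$

So the integral in (3.1) converges if and only if

$$\sum_j2^j/W(\varepsilon_j)<\infty. \tag{3.4}$$

Suppose (3.4) holds. Fix an integer $m\ge1$, and apply lemma 4 with $B_j=c\,2^{j+m+1}$. Omitting initial indices makes $\delta$ as small as we wish. For $h_{j+m}\le t\le h_{j+m+1}$ we have $B_j\ge cA(t)$, and

$$\varepsilon_jt\ge c\,[A(t)-A(h_j)]\ge c(1-2^{-m})A(t).$$

Thus $\bar Y(\sigma,t)\ge(1-\delta)(1-2^{-m})cA(t)$ for all large $t$. The left side of (3.1) is therefore at least $c$.

Conversely, suppose the left side exceeds $c$. Then, for some $c'>c$, a conserving strategy has $\bar Y(\sigma,t)\ge c'A(t)$ for all large $t$. Since $a(h_j)h_j\le A(h_j)$, lemma 6 applies with $B_j=c'2^j$ and $\theta=c/c'$. This gives (3.4). □

REMARKS ON THEOREM 1: 1. The bound on the biases in [11] now has a meaning for individual strategies. Given (1.3) and $S_{MG}\ne\varnothing$, the equations are unsolvable if and only if some strategy has $X(\sigma,t)_i\to+\infty$ for some $i$. Indeed, if $W$ is bounded, (2.5) and lemma 2 exclude this. If not, apply lemma 4 with $B_j=j$, choosing the $\varepsilon_j$ to have a common base and to decrease so fast that $\delta\le1/2$.

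2. One might hope to avoid lemma 5 by showing that the process eventually stays in a set that some stationary rule makes closed and irreducible. With compact action sets this is false. Let action $k\in[0,1]$ in state 1 lead to state 2 with probability $k-k^2$, to an absorbing state with probability $k^2$, and otherwise back to 1. Let state 2 return to 1. No stationary rule makes state 2 recurrent. Yet under $k_n=1/(n+2)$ it is visited infinitely often with positive probability.

## 4. THE COST OF AN UNKNOWN HORIZON

Define

$$D(t)\equiv\sup\{\bar X(\sigma,t);\ \sigma\text{ conserving}\},\qquad\rho\equiv\sup_\sigma\ \liminf_{t\to\infty}\frac{\bar X(\sigma,t)}{D(t)} .$$

In $D(t)$ the strategy may depend on $t$. In discrete time, $D(n)$ is the largest component after $n$ steps of value iteration on (1.2), started from 0.

Let $D_0(t)$ be the corresponding supremum of $\bar Y$. By lemma 2, $D-D_0$ is bounded. Also $D_0$ is non-decreasing, since one may switch to $f^0$ at any time. Lemma 4 with a single term, together with (2.5), gives

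$$\Big(1-\frac{N(\varepsilon t+R)}{W(\varepsilon)}\Big)\varepsilon t\ \le\ D_0(t)\ \le\ \varepsilon(t+M)+W(\varepsilon) \tag{4.1}$$

whenever $W(\varepsilon)>0$. Under (1.4), remark 1 above shows that $D(t)\to\infty$. Hence $0\le\rho\le1$.

THEOREM 2: *Assume (1.3) and (1.4). Then*

$$\rho=\sup\Big\{\theta\in(0,1)\ ;\ \int_{0+}\frac{W(\varepsilon)}{W(\theta\varepsilon)}\,\frac{d\varepsilon}{\varepsilon}<\infty\Big\}. \tag{4.2}$$

*Moreover, every strategy has $\limsup_{t\to\infty}\bar X(\sigma,t)/D(t)<1$, even when $\rho=1$.*

*Proof:* Suppose first that the integral converges for $\theta$. Fix $\lambda,\eta\in(0,1)$. Integrating over the intervals $[\lambda^{j+1},\lambda^j]$ shows that

$$\sum_jW(\lambda^j)/W(\theta\lambda^{j+1})<\infty .$$

Apply lemma 4 with $\varepsilon_j=\theta\lambda^{j+1}$ and $B_j=W(\lambda^j)/\eta$, omitting initial indices so that $\delta\le\eta$.

For large $t$, let $j$ be the least positive integer with $\eta\lambda^jt\le W(\lambda^j)$. It tends to infinity with $t$. We have $B_j\ge\varepsilon_jt$, so

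$$\bar Y(\sigma,t)\ge(1-\eta)\theta\lambda^{j+1}t .$$

By (4.1) and the minimality of $j$,

$$D_0(t)\le\lambda^{j-1}[(1+\eta)t+M].$$

Thus $\rho\ge\theta\lambda^2(1-\eta)/(1+\eta)$. Letting $\lambda\to1$ and $\eta\to0$ gives $\rho\ge\theta$.

For the opposite inequality we first prove:

$$\sum_j\frac{W(\theta^je)}{W(\theta^{j+1}e)}<\infty\qquad\text{whenever }0<\theta<\rho\text{ and }e>0. \tag{4.3}$$

Choose $c>\theta$ and a conserving $\sigma$ with $\bar Y(\sigma,t)\ge cD_0(t)$ for large $t$. Choose $\eta>0$ with $c'\equiv c(1-2\eta)>\theta$.

Let $e_j\downarrow0$ be any sequence along which $W$ at least doubles at each step, and put $h_j=\eta W(e_j)/(Ne_j)$. By (4.1), for large $j$,

$$\bar Y(\sigma,h_j)\ge B_j\equiv c'e_jh_j=c'\eta W(e_j)/N .$$

With $\varepsilon_j=\theta e_j$ we have $\varepsilon_jh_j=(\theta/c')B_j$. Lemma 6 therefore gives $\sum_jW(e_j)/W(\theta e_j)<\infty$.

Every positive sequence tending to zero has a subsequence of this doubling kind. Hence $W(\varepsilon)/W(\theta\varepsilon)\to0$ as $\varepsilon\downarrow0$. The sequence $\theta^je$ is then itself eventually of the doubling kind, and (4.3) follows.

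Now let $0<\theta<\rho$. Take $m$ so large that $\lambda\equiv\theta^{1/(m+1)}$ satisfies $\lambda^m<\rho$. Apply (4.3) with ratio $\lambda^m$ and $e=1,\lambda,\dots,\lambda^{m-1}$ to obtain

$$\sum_jW(\lambda^j)/W(\lambda^{j+m})<\infty .$$

The $j$-th term bounds $W(\varepsilon)/W(\theta\varepsilon)$ on $[\lambda^j,\lambda^{j-1}]$. So the integral converges, and (4.2) is proved.

For the last assertion, fix a conserving $\sigma$ and an initial state $i$. Draw an arc $j\to l$ if $\Pr(s_n=j,\ s_{n+1}=l)>0$ for infinitely many $n$. From some index $n_0$ on, all transitions almost surely follow arcs. The head of an arc is always the tail of an arc. Hence there is a strongly connected set $C$ that no arc leaves, and an index $n_1\ge n_0$ with $\eta\equiv\Pr(s_{n_1}\in C)>0$.

From $n_0$ on, the actions used in $C$ almost surely give probability one to $C$. So each arc $j\to l$ in $C$ has such a conserving action $k$ with $P^k_{jl}>0$. Let $0<\varepsilon\le1$ and $u=x(\varepsilon)-\min_Cx(\varepsilon)$. Since $T^k_j\le M$, (1.5) gives

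$$P^k_{jl}u_l\le u_j+R+M .$$

Following arcs from a minimizing state bounds $u$ on $C$ by a constant $C_1$ independent of $\varepsilon$.

Consider the expected sum of $r$ over $n_1\le n<\nu(t)$. Given $s_{n_1}\in C$, it is at most $C_1$, by the argument for (2.5) with $\varepsilon\downarrow0$. Given $s_{n_1}\notin C$, it is at most $D_0(t)$. Therefore

$$Y(\sigma,t)_i\le n_1R+C_1+(1-\eta)D_0(t).$$

There are finitely many initial states and $D_0(t)\to\infty$, so the assertion follows. □

By (4.1), $D(t)=o(t)$. The next result shows that $\rho$ can be positive only if $D$ is very close to linear.

THEOREM 3: *Assume (1.3) and (1.4), and put*

$$\beta\equiv\limsup_{t\to\infty}\ \frac{\log\log t}{\log t}\,\log\frac t{D(t)}\ \in[0,\infty].$$

*Then $\rho\le e^{-\beta}$. For every $\beta\in[0,\infty]$, equality holds in some discrete-time model with two states.*

*Proof:* Let $0<\theta<\rho$. By (4.3) and the inequality of arithmetic and geometric means, there are $j_0$ and $S$ such that

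$$\frac{W(\theta^{j_0})}{W(\theta^j)}=\prod_{l=j_0}^{j-1}\frac{W(\theta^l)}{W(\theta^{l+1})}\le\Big(\frac S{j-j_0}\Big)^{j-j_0},\qquad j>j_0 .$$

Thus $\log W(\theta^j)\ge j\log j-O(j)$.

Fix $\eta>0$, and take $j=\lceil(1+\eta)\log t/\log\log t\rceil$. For large $t$ we have $W(\theta^j)\ge2N(t+R)$, so (4.1) gives $D_0(t)\ge\theta^jt/2$. Hence $\beta\le(1+\eta)\log(1/\theta)$. Letting $\eta\downarrow0$ and $\theta\uparrow\rho$ proves the inequality.

Example 1 has $D(t)=O(\sqrt t)$ by (4.1), which settles $\beta=\infty$. For a prescribed finite value $\beta_0$, put

$$\Phi(s)=\beta_0^{-1}s\log s\quad(\beta_0>0),\qquad\Phi(s)=s^2\quad(\beta_0=0).$$

In example 1, replace the exit probability $k^2$ by $\psi(k)\equiv\exp[-\Phi(\log(1/k))]$, with $\psi(0)=0$. Restrict $k$ to an interval $[0,k_0]$ so short that $\psi\le1$ and $k/\psi(k)$ decreases. For small $\varepsilon$,

$$W(\varepsilon)=\max_{\varepsilon\le k\le k_0}(k-\varepsilon)/\psi(k).$$

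Write $s=\log(1/\varepsilon)$. Taking $k=e^\eta\varepsilon$ for the lower bound, we find for each $\eta>0$ and large $s$ that

$$\Phi(s-\eta)-s+\log\eta\le\log W(\varepsilon)\le\Phi(s)-s .$$

Hence $\log W(\varepsilon)=\Phi(s)-s+o(\Phi'(s))$, and

$$W(\varepsilon)/W(\theta\varepsilon)=\exp\big[-(\log(1/\theta)+o(1))\,\Phi'(s)\big].$$

This is integrable in $s$ when $\log(1/\theta)>\beta_0$. Theorem 2 gives $\rho\ge e^{-\beta_0}$.

It remains to check that the model has $\beta\ge\beta_0$, which is trivial for $\beta_0=0$. Otherwise let $0<\eta<1$, and use (4.1) with $s=(1-\eta)\beta_0\log t/\log\log t$. Then $W(\varepsilon)\le t^{1-\eta+o(1)}=o(\varepsilon t)$, so $D(t)\le2te^{-s}$ for large $t$. Thus $\beta\ge(1-\eta)\beta_0$. Altogether, $e^{-\beta_0}\le\rho\le e^{-\beta}\le e^{-\beta_0}$. □

REMARKS ON THEOREMS 2 AND 3: 1. If $D(t)=O(t^\gamma)$ for some $\gamma<1$, then $\rho=0$. Every value of $\rho$ in $[0,1]$ occurs with two states.

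2. The restriction to conserving actions in $D(t)$ matters. Other actions are useless to a single strategy, by lemma 2, but they can be profitable when the horizon is known. Give state 2 the reward $-1$ in example 1. Only $k=0$ is then conserving, and the equations are solvable. Yet the unrestricted optimal reward from state 1 satisfies $y_{n+1}=y_n+1/(4(n+y_n))$ for $n\ge1$, and grows like $\frac14\log n$. Under (1.4), $\rho$ is still an upper bound on the fraction of the unrestricted optimal excess that one strategy can secure. We do not claim equality for that benchmark.

## 5. A FIXED INITIAL STATE

The initial state attaining $\bar X(\sigma,t)$ may vary with $t$. We now fix it at $i$.

Let $S(i)$ be the set of states reachable from $i$ by conserving actions, including $i$ itself. The states $j\in S(i)$, with action sets $L(j)$, form a submodel satisfying (1.3). Its maximal gain is the restriction of $g$, and is attained by $f^0$. Let $W_i$ be the function $W$ of this submodel. If $W_i$ is bounded, then (2.5) and lemma 2 show that every strategy has excess bounded above from $i$.

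THEOREM 4: *Assume (1.3) and (1.4), and let $W_i$ be unbounded. Let $a$ and $A$ be as in theorem 1, and let $c_i(a)$ be the right side of (3.1) with $W_i$ in place of $W$.*

1. *There is a constant $\kappa>0$, independent of $a$, such that*

$$\kappa\,c_i(a)\le\sup_\sigma\ \liminf_{t\to\infty}\frac{X(\sigma,t)_i}{A(t)}\le c_i(a).$$

*If $c_i(a)=\infty$, a single strategy has $X(\sigma,t)_i/A(t)\to\infty$.*

2. *Suppose that the action sets and the functions $q$, $P$, $H$ are semialgebraic. Then there is a rational $p>1$, independent of $a$, with the following property. If $\int^\infty a^p<\infty$, some strategy has $X(\sigma,t)_i/A(t)\to\infty$. If $\int^\infty a^p=\infty$, every strategy has $\liminf X(\sigma,t)_i/A(t)\le0$.*

*Proof:* 1. A strategy conserving from $i$ stays in the submodel. The upper bound therefore follows from lemma 2 and theorem 1.

For each $b\in S(i)$, fix a path from $i$ to $b$ of fewer than $N$ steps, each of positive probability under a conserving action. There are $\eta>0$ and $t_*$ such that each path is completed by time $t_*$ with probability at least $\eta$.

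Let $\sigma$ be a strategy given by lemma 4 for the submodel. Choose $b\in S(i)$ uniformly at random and attempt its path. On completion, start $\sigma$ as if $b$ were the initial state. On any deviation from the path, switch to $f^0$. Since $Y(\sigma,\cdot)\ge0$, the resulting strategy $\sigma'$ has $Y(\sigma',t)_i\ge-NR$ for all $t$. For all $j$ and $t\ge t_*$, it also has

$$Y(\sigma',t)_i\ge-NR+\frac\eta N(1-\delta)\min\big(\varepsilon_j(t-t_*),\,B_j\big).$$

Choose $\varepsilon_j$ and $B_j$ as in the proof of theorem 1. Because $A(t-t_*)/A(t)\to1$, the lower bound follows with $\kappa=\eta/N$.

If $c_i(a)=\infty$, take such strategies with lower limits at least $4^m$, for $m=1,2,\dots$, and select the $m$-th with probability $2^{-m}$. The common lower bound $-NR$ shows that this mixture has lower limit at least $2^m$ for every $m$.

2. By the Tarski–Seidenberg theorem, the sets $L(j)$ and the function $W_i$ are semialgebraic. A semialgebraic function tending to $+\infty$ as $\varepsilon\downarrow0$ is asymptotic to a positive multiple of a negative rational power of $\varepsilon$ [4]. Write this power as $\varepsilon^{1-p}$. For every $c>0$, the integral defining $c_i(a)$ then converges if and only if $\int^\infty a^p$ does. So $c_i(a)$ is $\infty$ or $0$ accordingly, and part 1 applies. □

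REMARK: Assume (1.3), (1.4) and semialgebraic data, and let $W(\varepsilon)$ be of order $\varepsilon^{1-p}$. By (4.1), $D(t)$ is of exact order $t^{1-1/p}$. No single strategy attains this order even along a sequence of horizons tending to infinity. Otherwise we would have $\bar Y(\sigma,h_j)\ge B_j\equiv c\,h_j^{1-1/p}$ along a rapidly increasing sequence $h_j$, for some $c>0$. With $\varepsilon_j=B_j/(2h_j)$, the terms $B_j/W(\varepsilon_j)$ would not tend to zero, contrary to lemma 6. Example 1 is the case $p=2$.

## 6. SUMMARY

When a maximal-gain policy exists, the solvability criterion of [11] amounts to boundedness of $W$, the least span of an approximate solution of the second functional equation. When $W$ is unbounded and (1.3) holds, its growth determines what one strategy can earn beyond the maximal gain.

For the largest component of the excess, (3.1) gives the best constant for each concave sublinear target. Formula (4.2) gives the best fraction of the known-horizon optimum over conserving actions, and theorem 3 locates the sharp threshold below which this fraction is zero. For a fixed initial state, the sustainable orders of growth are determined, and for semialgebraic data they are described by one rational exponent. The exact constant for a fixed initial state and general continuous data is left open.

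## REFERENCES

1. C. J. ARGUE, S. BUBECK, M. B. COHEN, A. GUPTA and Y. T. LEE, *A Nearly-Linear Bound for Chasing Nested Convex Bodies*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019; arXiv:1806.08865.
2. N. BANSAL, M. BÖHM, M. ELIÁŠ, G. KOUMOUTSOS and S. W. UMBOH, *Nested Convex Bodies are Chaseable*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2018; arXiv:1707.05527.
3. T. BEWLEY and E. KOHLBERG, *The Asymptotic Solution of a Recursion Equation Occurring in Stochastic Games*, Math. Oper. Res., Vol. 1, 1976, pp. 321-336.
4. J. BOCHNAK, M. COSTE and M.-F. ROY, *Real Algebraic Geometry*, Springer, Berlin, 1998.
5. J. BOLTE, S. GAUBERT and G. VIGERAL, *Definable Zero-Sum Stochastic Games*, Math. Oper. Res., Vol. 40, 2015, pp. 171-191.
6. P. CANNARSA, S. GAUBERT, C. MENDICO and M. QUINCAMPOIX, *Analysis of the Vanishing Discount Limit for Optimal Control Problems in Continuous and Discrete Time*, arXiv:2306.07234.
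7. E. V. DENARDO and B. FOX, *Multichain Markov Renewal Programs*, SIAM J. Appl. Math., Vol. 16, 1968, pp. 468-487.
8. A. M. GARSIA, *A Simple Proof of E. Hopf's Maximal Ergodic Theorem*, J. Math. Mech., Vol. 14, 1965, pp. 381-382.
9. A. LEIZAROWITZ, *Overtaking and Almost-Sure Optimality for Infinite Horizon Markov Decision Processes*, Math. Oper. Res., Vol. 21, 1996, pp. 158-181.
10. J.-F. MERTENS and A. NEYMAN, *Stochastic Games*, Internat. J. Game Theory, Vol. 10, 1981, pp. 53-66.
11. P. J. SCHWEITZER, *On Undiscounted Markovian Decision Processes with Compact Action Spaces*, RAIRO Recherche opérationnelle, Vol. 19, 1985, pp. 71-86.
12. P. J. SCHWEITZER and A. FEDERGRUEN, *The Functional Equations of Undiscounted Markov Renewal Programming*, Math. Oper. Res., Vol. 3, 1978, pp. 308-322.
13. S. S. SHEU and K.-J. FARN, *A Sufficient Condition for the Existence of a Stationary 1-Optimal Plan in Compact Action Markovian Decision Processes*, in *Recent Developments in Markov Decision Processes*, Academic Press, London, 1980, pp. 111-126.
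14. Y. WANG and G. ATIA, *Vector Bellman Theory for Multichain Robust Average-Reward Markov Decision Processes*, arXiv:2609.28792, 2026.
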